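# The oracle complexity of change-point computation for smooth, strongly convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of globally minimizing a penalized change-point criterion when no probabilistic assumption is made on the $T$ observations. We assume that the losses are smooth and convex, that the segment objectives are strongly convex and stable under small changes of the segment, and that the losses are accessed one observation at a time through values and gradients. Fix the conditioning, the stability constant, and an additive accuracy on the total log-likelihood. Up to logarithms, the optimal number of evaluations is then $T^{5/4}$ for one change-point and $T^{3/2}$ for any fixed larger number. Brute force uses $T^2$ and $T^3$. Randomization is necessary, since the optimal deterministic costs are $T^{3/2}$ and $T^2$. Over an explicit range, the randomized bounds also match in the condition number, the stability constant and the accuracy. The algorithm extends to an unknown number of change-points, with accuracy measured per segment. We apply the upper bounds to sparse Ising and Gaussian graphical models. The lower bounds concern black-box algorithms, and not these particular likelihoods.

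## 1. Introduction

A standard way to locate changes in a network, or in any other model, is to minimize a penalized negative log-likelihood jointly over the change-points and the parameters of each segment. This problem is not convex. Exhaustive search takes about $T$ model fits for one change-point, and dynamic programming takes about $T^2$ fits for several (Leonardi and Bühlmann, 2016). Pruning does not improve the worst case (Killick et al., 2012). Unless the model has sufficient statistics, each fit reads its whole segment, so the totals are $T^2$ and $T^3$ loss evaluations.

Atchadé and Bybee (2017) addressed this cost for Gaussian graphical models with an elastic net penalty. Their algorithm alternates a proximal gradient step with a search over the change-point, and it has a faster stochastic variant. They point out that they cannot show convergence to the minimizer of the criterion. They prove instead that the deterministic iterates end up near the true change-point, provided that one exists and that the search is confined to roughly $\sqrt T$ time points around it.

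Other fast methods have guarantees of a similar kind. They include coarse-to-fine grids (Roy et al., 2017; Li et al., 2023), two-step estimators (Kaul et al., 2019), optimistic search (Kovács et al., 2024), proxy fits (Qian et al., 2025) and covariance scans (Cho and Li, 2025). Several are cheaper than the algorithms below. However, they compute a substitute estimator, justified under a statistical model with a sufficiently strong signal. To our knowledge, the cost of minimizing the criterion itself has not been determined.

We determine it for smooth convex losses, under the strong convexity and stability assumptions H1 and H2 of Section 2. Three parameters enter: a condition number $\kappa\le T$, a stability constant $d\ge 1$ that acts as an effective dimension, and the additive accuracy $\eta\le1$ on the unnormalized criterion. Set

$$
\Psi=\min\Big\{T,\ (\kappa T)^{1/4}\sqrt{d/\eta}\Big\},\qquad 
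\Psi_{\rm det}=\min\Big\{T,\ \sqrt{Td/\eta}\Big\}. \tag{1}
$$

For a fixed number $k$ of change-points, we give a randomized algorithm that uses $T\Psi^{\min(k,2)}$ evaluations, up to logarithms. We prove that this is optimal when $\kappa\ge256$ and $\kappa^3\le T(d/\eta)^2$. The last condition holds whenever $\kappa\le d$. For fixed $\kappa\ge256$, $d$ and $\eta$, the costs are as follows, up to logarithms.

| | Brute force | Optimal deterministic | Optimal randomized |
|---|---|---|---|
| $k=1$ | $T^2$ | $T^{3/2}$ | $T^{5/4}$ |
| fixed $k\ge2$ | $T^3$ | $T^2$ | $T^{3/2}$ |

The algorithms approximate the entire profile of the criterion uniformly. They need no initial guess of a change-point and no true change-point.

The closest work in optimization is that of Mavrothalassitis et al. (2024). At the accuracy considered here, they approximate the minimizers of all prefix sums with about $T^{4/3}$ gradients. Change-point estimation requires the minimum *values*, and evaluating these directly costs $T^2$ even when the minimizers are given. Woodworth and Srebro (2016) separated deterministic from randomized complexity for a single convex finite sum.

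We use several known ideas. Our deterministic algorithm reuses a fit on nearby segments, as in Qian et al. (2025), on a grid with the square-root spacing familiar from regularization paths (Giesen et al., 2012). Our randomized algorithm combines variance-reduced proximal steps (Johnson and Zhang, 2013; Xiao and Zhang, 2014), recursive gradient estimates (Nguyen et al., 2017), and multilevel sampling (Heinrich, 2001). What we add is a scheme that passes a minimizer, a gradient and a value down a tree of segments, with sample sizes that turn out to be optimal, together with the construction that proves this optimality.

Section 2 presents the problem, the algorithms and the main results. Section 3 treats graphical models. The proofs are in Section 4.

We close with notation. A segment is a set of integers $(i,j]=\{i+1,\dots,j\}$. We write $\|\cdot\|$ for the Euclidean norm. The symbol $\tilde O$ hides a polynomial in $\log(TDd/(\eta\delta))$, where $D$ bounds the initial optimization error and $\delta$ is the failure probability.

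## 2. Fitting convex models with change-points

Let $f_t:\mathbb R^q\to\mathbb R$ be the loss of observation $t$, for $1\le t\le T$. Let $\Theta\subseteq\mathbb R^q$ be closed and convex, and let $\wp:\mathbb R^q\to\mathbb R$ be a convex penalty. Let $(\lambda_n)$ be a nonnegative, nondecreasing, concave sequence, such as $\lambda\sqrt n$. For a set $I$ of indices put $f_I=\sum_{t\in I}f_t$. For a segment $I$ put

$$
F_I=f_I+\lambda_{|I|}\wp,\qquad V(I)=\min_{\theta\in\Theta}F_I(\theta),\qquad \Delta_I(\theta)=F_I(\theta)-V(I),
$$

and let $\hat\theta_I$ be the minimizer.

A *segmentation* $\mathcal P$ is a partition of $(0,T]$ into segments of length at least $n_0$. The problem with $k$ change-points is to minimize

$$
\mathcal G(\mathcal P)=\sum_{J\in\mathcal P}V(J) \tag{2}
$$

over segmentations with $k+1$ segments. A segmentation is $\eta$-*optimal* if it is within $\eta$ of the minimum. Throughout, $\eta\in(0,1]$. We do not divide (2) by $T$, so $\eta$ is on the scale of a log-likelihood ratio.

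Let $\mathcal J_2$ be the set of all segments of length at least $n_0$, and let $\mathcal J_1$ consist of those of the form $(0,j]$ or $(i,T]$. With $r=\min(k,2)$, problem (2) involves only segments of $\mathcal J_r$.

A *query* $(t,\theta)$ returns $f_t(\theta)$ and $\nabla f_t(\theta)$. The algorithm knows $\Theta$, $\wp$, $(\lambda_n)$ and the constants in the next two assumptions. It can evaluate

$$
\operatorname{Prox}_{c}(x)=\operatorname{argmin}_{\theta\in\Theta}\big\{c\,\wp(\theta)+\tfrac12\|\theta-x\|^2\big\}.
$$

**H1.** *Each $f_t$ is convex with an $L$-Lipschitz gradient on $\mathbb R^q$. For $I\in\mathcal J_r$, the function $F_I$ is $\mu|I|$-strongly convex on $\Theta$, and $\kappa=L/\mu\in[1,T]$. We are given $\theta^\circ\in\Theta$ and $D\ge1$ with $\Delta_I(\theta^\circ)\le D$ for all $I\in\mathcal J_r$.*

**H2.** *There is $d\ge1$ such that for all $J\subseteq I$ in $\mathcal J_r$ and all $\theta\in\Theta$,*

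$$
\Delta_J(\theta)\le(3+a)\Delta_I(\theta)+a,\qquad\text{where } a=d\,|I\setminus J|^2/|J|.
$$

Assumption H2 says that a good fit stays good when a few observations are removed. It follows from bounded gradients. For sparse fits, $d$ is governed by the sparsity instead of $q$.

**Lemma 1.** *Assume H1. For $J\subseteq I$ in $\mathcal J_r$, let $\xi_{I,J}$ be a subgradient of the convex function $F_I-F_J$ at $\hat\theta_J$.*

1. *If $\|\xi_{I,J}\|\le G|I\setminus J|$ for all such pairs, then H2 holds with $d=\max(1,2G^2/\mu)$.*
2. *Let $\wp(\theta)=\alpha\|\theta\|_1+\frac{1-\alpha}2\|\theta\|^2$ with $\alpha\in(0,1]$, and let $\alpha\lambda_n\ge\lambda_*\sqrt n$ for some $\lambda_*>0$. Suppose that $\|\xi_{I,J}\|_\infty\le G|I\setminus J|$ for all such pairs. Suppose also that each $\hat\theta_I$ is interior to $\Theta$, and that each set*
$$A_I=\{\iota:\ |\partial_\iota f_I(\hat\theta_I)|>\alpha\lambda_{|I|}/2\}$$
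*has at most $s$ elements. Then H2 holds with $d=\max(1,\,4G^2s/\mu,\,4G^2/\lambda_*^2)$.*

*Proof.* See Section 4.1. ∎

Both of our algorithms use the following grids. Put $\ell=1+\lfloor\log_2T\rfloor$ and $\zeta=\eta/(84\ell)$. Each power of two $\nu\le T$ is treated separately, and is responsible for the segments

$$\mathcal J(\nu)=\{J\in\mathcal J_r:\ \nu\le|J|<2\nu\}.$$

For a power of two $m\le\nu$, round $J=(i,j]$ outward to

$$
[J]_m=\big(m\lfloor i/m\rfloor,\ \min(T,m\lceil j/m\rceil)\big].
$$

The segments $[J]_m$ with $J\in\mathcal J(\nu)$ are the *nodes of level $m$*. They belong to $\mathcal J_r$ and have lengths in $[\nu,4\nu]$. For $m<\nu$, the *parent* of a node $J$ of level $m$ is $[J]_{2m}$, which has at most $2m$ more elements. Nodes of different levels are regarded as distinct.

Put $a_m=4dm^2/\nu$, and let $m_0\ge1$ be the smallest power of two with $a_{m_0}>\zeta/4$. The *cell* of a node $I$ of level $m_0$ is $\{J\in\mathcal J(\nu):[J]_{m_0}=I\}$. Given a point $\theta_I\in\Theta$ and an estimate $v_I$ of $f_I(\theta_I)$, we set

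$$
\hat V(J)=v_I-f_{I\setminus J}(\theta_I)+\lambda_{|J|}\wp(\theta_I)\qquad\text{for $J$ in the cell of $I$}. \tag{3}
$$

At most $2m_0$ queries, at the two ends of $I$, determine (3) on the whole cell. We store their partial sums instead of listing the values.

**Algorithm 1** (Grid algorithm). For every $\nu$ and every node $I$ of level $m_0$:

1. Find $\theta_I$ with $\Delta_I(\theta_I)\le\zeta$ by restarted accelerated proximal gradient.
2. Compute $v_I=f_I(\theta_I)$ and form (3). □

**Theorem 2.** *Under H1 and H2, Algorithm 1 satisfies $\max_{J\in\mathcal J_r}|\hat V(J)-V(J)|\le\eta$ and makes $\tilde O(\sqrt\kappa\,T\,\Psi_{\rm det}^{\,r})$ queries.*

*Proof.* See Section 4.2. ∎

### 2.1. A stochastic version

Algorithm 1 reads every node in full. We now do this only on a much coarser grid, and reach the other nodes by sampling corrections.

The basic step is $\mathrm{Epoch}(J,\theta_0,g,h)$, where $g$ estimates $\nabla f_J(\theta_0)$ and $h\in(0,1/16]$. Put $n=|J|$, $N=\lceil\kappa/h^2\rceil$, $\gamma=h/(nL)$ and $w_0=\theta_0$. For $i=0,\dots,N-1$, draw $t_i$ uniformly from $J$ and set

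$$
w_{i+1}=\operatorname{Prox}_{\gamma\lambda_n}\Big(w_i-\gamma\big[g+n\nabla f_{t_i}(w_i)-n\nabla f_{t_i}(\theta_0)\big]\Big).
$$

The output is the average of $w_1,\dots,w_N$.

Put $h_m=\zeta/(512a_m)$ and $N_m=\lceil\kappa/h_m^2\rceil$. Let $m_1$ be the smallest power of two with $m_1\ge m_0$ and $N_{m_1}\ge\nu$. Since $N_\nu\ge\nu$, we have $m_1\le\nu$.

**Algorithm 2** (Multilevel algorithm). For every $\nu$, do the following.

1. For each node $I$ of level $m_1$, start from $\theta^\circ$ and run $\lceil\log_2(D/\zeta)\rceil$ successive epochs, with $h=1/36$ and exact gradients $g$. Call the result $\theta_I$. Compute $g_I=\nabla f_I(\theta_I)$ and $v_I=f_I(\theta_I)$.

2. For $m=m_1/2,\dots,m_0$ and each node $J$ of level $m$, with parent $I$, set
$$
g=g_I-\nabla f_{I\setminus J}(\theta_I),\qquad v=v_I-f_{I\setminus J}(\theta_I),\qquad \theta_J=\mathrm{Epoch}(J,\theta_I,g,h_m).
$$
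Draw a fresh sample $S$ of $N_m$ independent uniform indices from $J$, and set
$$
g_J=g+\frac{|J|}{N_m}\sum_{t\in S}\big[\nabla f_t(\theta_J)-\nabla f_t(\theta_I)\big],
$$
$$
v_J=v+\langle g,\theta_J-\theta_I\rangle+\frac{|J|}{N_m}\sum_{t\in S}\big[f_t(\theta_J)-f_t(\theta_I)-\langle\nabla f_t(\theta_I),\theta_J-\theta_I\rangle\big].
$$

3. Form (3) at the nodes of level $m_0$.

Run these steps $\lceil8\log(T^2/\delta)\rceil$ times independently. In each cell, keep a run that is uniformly within $2\eta/3$ of more than half of the runs. If there is none, keep any run. □

**Theorem 3.** *Under H1 and H2, Algorithm 2 makes $\tilde O(T\Psi^r)$ queries, and with probability at least $1-\delta$,*

$$\max_{J\in\mathcal J_r}|\hat V(J)-V(J)|\le\eta.$$

*Proof.* See Section 4.3. ∎

**Remark 4.** To see where the exponents come from, take $\kappa,d,\eta$ of order one and $\nu\asymp T$. Moving an endpoint by $m$ creates a second-order correction of size $m^2/T$. Sampling estimates this correction to constant accuracy from $(m^2/T)^2$ observations, which is fewer than $T$ as long as $m\ll T^{3/4}$. So full fits are needed at only $T^{1/4}$ positions per endpoint, instead of $T^{1/2}$.

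### 2.2. One or multiple change-points

We now minimize (2) with $\hat V$ in place of $V$. The form of (3) allows this to be done without visiting all segments.

**Theorem 5.** *Assume H1 and H2. Each of the following can be computed, with probability at least $1-\delta$, using $\tilde O(T\Psi^r)$ queries.*

1. *For fixed $k$ and $r=\min(k,2)$, an $\eta$-optimal segmentation with $k$ change-points. The constant depends on $k$.*
2. *For $r=2$ and any $\beta\ge0$, a segmentation $\hat{\mathcal P}$ such that*
$$
\mathcal G(\hat{\mathcal P})+(\beta-\eta)|\hat{\mathcal P}|\le\min_{\mathcal P}\big\{\mathcal G(\mathcal P)+(\beta+\eta)|\mathcal P|\big\}, \tag{4}
$$
*where the minimum is over segmentations with any number of change-points.*

*The numbers of proximal steps, penalty evaluations, vector operations and scalar operations obey the same bound. With Algorithm 1, the same outputs are obtained deterministically from $\tilde O(\sqrt\kappa\,T\Psi_{\rm det}^{\,r})$ queries.*

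*Proof.* See Section 4.4. ∎

In part 1, the output is the exact minimizer of (2) whenever every other segmentation is worse by more than $\eta$.

### 2.3. Lower bounds

**Theorem 6.** *For each $k\ge1$ there are $c,T_0>0$ for which the following holds. Let $r=\min(k,2)$, $T\ge T_0$, $n_0=\lfloor2T/(2k+3)\rfloor$, $d\ge1$, $\eta\in(0,1]$ and $256\le\kappa\le T$. Consider the instances with $\wp=0$ and $q\le T$ that satisfy H1 and H2 with these $\kappa$ and $d$, and with $D=Td$.*

1. *A deterministic algorithm that finds an $\eta$-optimal segmentation with $k$ change-points on every instance makes at least $cT\Psi_{\rm det}^{\,r}$ queries in the worst case.*
2. *If $\kappa^3\le T(d/\eta)^2$, a randomized algorithm that does so with probability at least $2/3$ on every instance makes at least $cT\Psi^r$ queries in the worst case.*

*The bounds for $k=2$ also hold for problem (4) with $\beta=0$.*

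*Proof.* See Section 4.5. ∎

**Remark 7.**

1. The queries may be adaptive and may be made anywhere in $\mathbb R^q$. The algorithm has to return only the change-points.
2. Brute force is optimal, up to logarithms, when $\kappa=d/\eta=T$. So some quantitative control of the kind given by H1 and H2 is necessary for any gain.
3. The hard instances have many nearly optimal segmentations. Theorem 6 does not rule out faster methods for data with a pronounced change, or methods that exploit the formula of a particular loss.
4. The dependence on $\kappa$ remains open for deterministic algorithms, and for randomized ones when $\kappa^3>T(d/\eta)^2$.

## 3. Application to graphical models

In this section $\wp$ is the elastic net of Lemma 1, and $\lambda_n=\lambda\sqrt n$. A symmetric $p\times p$ matrix is identified with its upper triangle.

### 3.1. Ising models

For observations $X^{(t)}\in\{-1,1\}^p$, consider the pseudo-likelihood loss

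$$
f_t(\theta)=\sum_{i=1}^p\log\Big(1+\exp\Big(-2X_i^{(t)}\sum_{j\ne i}\theta_{ij}X_j^{(t)}\Big)\Big)
$$

on $\Theta=\{\theta:\max_i\sum_{j\neq i}|\theta_{ij}|\le R\}$. A criterion of this type is used by Roy et al. (2017). This loss is not a function of the sample covariance, and standard solvers read the whole segment for each fit. Call $T$ queries a *pass*.

**Corollary 8.** *Fix $R,\lambda,\sigma_0>0$ and $\alpha\in(0,1]$, and let $p\le cT$ for a small enough constant $c$. Suppose that for all $I\in\mathcal J_r$:*

- *the matrix $|I|^{-1}\sum_{t\in I}X^{(t)}X^{(t)\prime}$ has smallest eigenvalue at least $\sigma_0$;*
- *the fit $\hat\theta_I$ is interior to $\Theta$;*
- *$|A_I|\le s$, where $s\ge1$ is known.*

*Then the conclusions of Theorems 3 and 5 are obtained with $\tilde O\big((pT)^{r/4}(s/\eta)^{r/2}\big)$ passes.*

*Proof.* See Section 4.6. ∎

Brute force takes about $T^r$ passes. When $p\le s$ and $\eta$ is constant, the saving is a factor of at least $(T/s)^{3r/4}$, up to logarithms.

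### 3.2. Gaussian models

Take $f_t(\theta)=\frac12\big(-\log\det\theta+X^{(t)\prime}\theta X^{(t)}\big)$ on the positive definite cone. For $k=1$, criterion (2) is then $T$ times that of Atchadé and Bybee (2017), with regularization parameters of the form that they analyze. Cumulative sums of $X^{(t)}X^{(t)\prime}$ are sufficient statistics, so sampling is unnecessary and the grid alone gives the following.

**Corollary 9.** *Suppose that each $\hat\theta_I$, $I\in\mathcal J_1$, has at most $s$ nonzero entries and has eigenvalues in $[b,B]$, where $s,b,B$ are known. Put*

$$G=\max_t\|X^{(t)}\|_\infty^2+1/b+\lambda\max(1,B),\qquad d=\max(1,8sB^2G^2).$$

*Then an $\eta$-optimal change-point over the whole search domain can be found with $O(\sqrt{Td/\eta})$ exact graphical elastic net fits and their log-determinants, plus $O(Tp^2)$ operations.*

*Proof.* See Section 4.6. ∎

## 4. Proofs

We repeatedly use the following consequence of H1:

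$$
\|\theta-\hat\theta_I\|^2\le\frac{2\Delta_I(\theta)}{\mu|I|},\qquad\theta\in\Theta. \tag{5}
$$

### 4.1. Proof of Lemma 1

Put $E=F_I-F_J$ and $m=|I\setminus J|$. Since $F_I(\hat\theta_J)\ge V(I)$ and $E$ is convex,

$$
\Delta_J(\theta)\le\Delta_I(\theta)+E(\hat\theta_J)-E(\theta)\le\Delta_I(\theta)+\langle\xi_{I,J},\hat\theta_J-\theta\rangle. \tag{6}
$$

In case 1, inequality (5) bounds the last term by $\frac12\Delta_J(\theta)+G^2m^2/(\mu|J|)$. The claim follows.

In case 2, write $\wp(\theta)=\sum_\iota\wp_0(\theta_\iota)$. Convexity of $f_I$ gives

$$
\Delta_I(\theta)\ge\sum_\iota\Big[\partial_\iota f_I(\hat\theta_I)(\theta_\iota-\hat\theta_{I,\iota})+\lambda_{|I|}\big(\wp_0(\theta_\iota)-\wp_0(\hat\theta_{I,\iota})\big)\Big].
$$

By the optimality conditions at an interior point, every term is nonnegative and $\hat\theta_I$ is supported on $A_I$. A term with $\iota\notin A_I$ is therefore at least $\alpha\lambda_{|I|}|\theta_\iota|/2$. Splitting the coordinates into $A_I\cup A_J$ and its complement, we get

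$$
\|\hat\theta_J-\theta\|_1\le\sqrt{2s}\,\|\hat\theta_J-\theta\|+\frac{2\Delta_I(\theta)}{\lambda_*\sqrt{|J|}}.
$$

Put $x=Gm/(\lambda_*\sqrt{|J|})$. By (5) and (6),

$$
\Delta_J(\theta)\le(1+2x)\Delta_I(\theta)+\tfrac12\Delta_J(\theta)+\frac{2G^2sm^2}{\mu|J|}.
$$

Rearranging and using $4x\le1+4x^2$ gives H2. ∎

### 4.2. Proof of Theorem 2

We first record two facts about the grids.

*Number of nodes.* Let $\mathsf n_m$ be the number of nodes of level $m$, for a given $\nu$. Counting rounded endpoints gives

$$
\mathsf n_m\le 4\nu/m\quad(r=1),\qquad \mathsf n_m\le 6T\nu/m^2\quad(r=2),\qquad m_0\ge\max\Big(1,\tfrac14\sqrt{\nu\zeta/d}\Big). \tag{7}
$$

The last inequality restates $a_{m_0}>\zeta/4$.

*Error in a cell.* For $J$ in the cell of $I$,

$$\hat V(J)-V(J)=v_I-f_I(\theta_I)+\Delta_J(\theta_I).$$

If $m_0=1$, then $J=I$. Otherwise $a_{m_0}=4a_{m_0/2}\le\zeta$, and H2 applies with $a\le\zeta\le1$. In both cases, uniformly over the cell,

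$$
|\hat V(J)-V(J)|\le|v_I-f_I(\theta_I)|+4\Delta_I(\theta_I)+\zeta. \tag{8}
$$

For Algorithm 1 the right side is at most $5\zeta\le\eta$.

After $N$ steps from $\theta$, accelerated proximal gradient has error at most $2L|I|\,\|\theta-\hat\theta_I\|^2/(N+1)^2$ (Beck, 2017, Theorem 10.34). By (5), $\lceil\sqrt{8\kappa}\rceil$ steps halve the error. Each node thus costs $\tilde O(\sqrt\kappa\,\nu)$ queries. By (7), there are $\tilde O(\Psi_{\rm det}^{\,r})$ nodes of level $m_0$, summed over $\nu$. ∎

### 4.3. Proof of Theorem 3

Fix $J\in\mathcal J_r$ and put $n=|J|$. For $\theta,\theta_0\in\Theta$, put $Y=\Delta_J(\theta)+\Delta_J(\theta_0)$ and

$$
R_t=f_t(\theta)-f_t(\theta_0)-\langle\nabla f_t(\theta_0),\theta-\theta_0\rangle .
$$

**Lemma 10.** *We have*

$$
\|\theta-\theta_0\|^2\le\frac{4Y}{\mu n},\qquad\sum_{t\in J}\|\nabla f_t(\theta)-\nabla f_t(\theta_0)\|^2\le4LY,\qquad n\sum_{t\in J}R_t^2\le16\kappa Y^2 .
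$$

*Proof.* The first bound follows from (5). A convex function with $L$-Lipschitz gradient satisfies

$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\big[f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big].$$

Apply this to $f_t$ with $y=\hat\theta_J$, and sum over $t\in J$. Optimality of $\hat\theta_J$ gives, for $x\in\Theta$,

$$-\langle\nabla f_J(\hat\theta_J),x-\hat\theta_J\rangle\le\lambda_n\big(\wp(x)-\wp(\hat\theta_J)\big).$$

Hence $\sum_{t\in J}\|\nabla f_t(x)-\nabla f_t(\hat\theta_J)\|^2\le2L\Delta_J(x)$. Using this at $x=\theta$ and at $x=\theta_0$ gives the second bound.

Finally, convexity gives $0\le R_t\le\langle\nabla f_t(\theta)-\nabla f_t(\theta_0),\theta-\theta_0\rangle$. So the third bound follows from the first two. ∎

The next lemma adapts the analysis of Xiao and Zhang (2014) to an inexact reference gradient.

**Lemma 11.** *Let $\theta=\mathrm{Epoch}(J,\theta_0,g,h)$ and $e=g-\nabla f_J(\theta_0)$. Given the inputs,*

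$$
\mathbb E\Delta_J(\theta)\le18h\,\Delta_J(\theta_0)+\frac{4\|e\|^2}{\mu n}.
$$

*Proof.* Write $\Delta=\Delta_J$, $\hat\theta=\hat\theta_J$ and $\Delta_0=\Delta(\theta_0)$. The direction used at step $i$ is $\nabla f_J(w_i)+e+\xi_i$, where $\xi_i$ has conditional mean zero. By Lemma 10, the conditional mean of $\|\xi_i\|^2$ is at most $4nL(\Delta(w_i)+\Delta_0)$.

Smoothness and convexity give

$$f_J(w_{i+1})\le f_J(\hat\theta)+\langle\nabla f_J(w_i),w_{i+1}-\hat\theta\rangle+\tfrac{nL}2\|w_{i+1}-w_i\|^2.$$

Add the optimality inequality of the proximal step, and use $\gamma nL\le1/2$. This yields

$$
\Delta(w_{i+1})\le\frac{\|w_i-\hat\theta\|^2-\|w_{i+1}-\hat\theta\|^2}{2\gamma}-\frac{\|w_{i+1}-w_i\|^2}{4\gamma}-\langle e+\xi_i,w_{i+1}-\hat\theta\rangle .
$$

By Young's inequality and (5),

$$
-\langle\xi_i,w_{i+1}-\hat\theta\rangle\le-\langle\xi_i,w_i-\hat\theta\rangle+\gamma\|\xi_i\|^2+\frac{\|w_{i+1}-w_i\|^2}{4\gamma},
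$$

$$
-\langle e,w_{i+1}-\hat\theta\rangle\le\tfrac14\Delta(w_{i+1})+\frac{2\|e\|^2}{\mu n}.
$$

Take expectations and sum over $i$. Since $\|\theta_0-\hat\theta\|^2/(2\gamma)\le\kappa\Delta_0/h$, we get

$$
\Big(\frac34-4h\Big)\sum_{i=1}^N\mathbb E\Delta(w_i)\le\frac{\kappa\Delta_0}h+4h(N+1)\Delta_0+\frac{2N\|e\|^2}{\mu n}.
$$

The result follows from $h\le1/16$, $N\ge\kappa/h^2$ and the convexity of $\Delta$. ∎

*Accuracy.* Fix $\nu$ and a single run, and put $e_J=g_J-\nabla f_J(\theta_J)$. We claim that every node $J$ of level $m\in[m_0,m_1]$ satisfies

$$
\mathbb E\Delta_J(\theta_J)\le\zeta,\qquad 
\mathbb E\|e_J\|^2\le\frac{\mu\nu\zeta^2}{8a_m},\qquad 
\mathbb E|v_J-f_J(\theta_J)|\le2\zeta\log_2\frac{m_1}m. \tag{9}
$$

At level $m_1$, Lemma 11 shows that each epoch halves the expected error, and $g_J$ and $v_J$ are exact. So (9) holds there.

Now let $J$ have level $m<m_1$, and assume (9) for its parent $I$. The observations in $I\setminus J$ are removed exactly. Hence $g-\nabla f_J(\theta_I)=e_I$ and $v-f_J(\theta_I)=v_I-f_I(\theta_I)$. We have $a_{2m}=4a_m$, $\zeta\le\min(1,4a_m)$ and $h_m\le1/128$. Together with H2, this gives

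$$
\mathbb E\|e_I\|^2\le\frac{\mu\nu\zeta^2}{32a_m},\qquad 
\mathbb E\Delta_J(\theta_I)\le(3+a_m)\zeta+a_m\le14a_m .
$$

By Lemma 11,

$$
\mathbb E\Delta_J(\theta_J)\le\frac{18\cdot14}{512}\zeta+\frac{\zeta^2}{8a_m}\le\zeta .
$$

This is the first claim. It also shows that $Y=\Delta_J(\theta_J)+\Delta_J(\theta_I)$ has mean at most $18a_m$.

Condition on everything that precedes the sample $S$. Then

$$
e_J=e_I+\xi,\qquad v_J-f_J(\theta_J)=v_I-f_I(\theta_I)+\langle e_I,\theta_J-\theta_I\rangle+\xi',
$$

where $\xi$ and $\xi'$ are centered. By Lemma 10 and $N_m\ge\kappa/h_m^2$, their conditional second moments are at most $4\mu|J|h_m^2Y$ and $16h_m^2Y^2$. Since $|J|\le4\nu$,

$$
\mathbb E\|e_J\|^2\le\frac{\mu\nu\zeta^2}{32a_m}+16\mu\nu h_m^2\cdot18a_m\le\frac{\mu\nu\zeta^2}{8a_m}.
$$

By the Cauchy–Schwarz inequality and the first bound of Lemma 10,

$$
\mathbb E|\langle e_I,\theta_J-\theta_I\rangle|+\mathbb E|\xi'|
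\le\Big(\frac{\mu\nu\zeta^2}{32a_m}\cdot\frac{72a_m}{\mu\nu}\Big)^{1/2}+72h_ma_m\le2\zeta .
$$

This proves (9).

By (8) and (9), the largest error in a given cell has mean at most $2\ell\zeta+5\zeta\le\eta/12$. Call a run *good* for the cell if this error is at most $\eta/3$. By Markov's inequality, a run is good with probability at least $3/4$.

There are at most $T^2$ cells. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the runs are good in every cell. On this event every good run passes the selection rule. Any run that passes is within $2\eta/3$ of some good run, so its error is at most $\eta$.

*Cost.* A node of level $m<m_1$ costs $O(m+N_m)$ queries, and there $N_m<\nu\le T$. A node of level $m_1$ costs $\tilde O(\nu+\kappa)$ queries, and $\nu+\kappa\le2\min(N_{m_1},T)$. Including Step 3, every node of level $m$ therefore costs

$$\tilde O\big(m+\min(N_m,T)\big),\qquad\text{where } N_m=O\big(\kappa\,(dm^2/(\nu\zeta))^2\big).$$

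For $r=1$, (7) gives

$$
\mathsf n_m\min(N_m,T)\le\frac{4\nu}m\,N_m^{1/4}T^{3/4}=O\big(\kappa^{1/4}T^{3/4}\sqrt{\nu d/\zeta}\big),\qquad \mathsf n_m m\le4\nu .
$$

For $r=2$, it gives

$$
\mathsf n_m\min(N_m,T)\le\frac{6T\nu}{m^2}\,N_m^{1/2}T^{1/2}=O\big(\kappa^{1/2}T^{3/2}d/\zeta\big),\qquad \mathsf n_m m=O\big(T\sqrt{\nu d/\zeta}\big).
$$

Each of these quantities is also $O(T^{r+1})$. Summing over the $O(\ell^2)$ pairs $(\nu,m)$ and over the runs gives $\tilde O(T\Psi^r)$. ∎

### 4.4. Proof of Theorem 5

If $|\hat V-V|\le\eta$ uniformly, then a minimizer of $\sum_{J\in\mathcal P}(\hat V(J)+\beta)$ satisfies (4). For part 1, use accuracy $\eta/(2k+2)$ and minimize $\sum_{J\in\mathcal P}\hat V(J)$ over segmentations with $k+1$ segments. The query bounds follow from Theorems 2 and 3.

Each query is accompanied by $O(1)$ proximal steps, penalty evaluations and vector operations. It remains to bound the scalar work of selecting runs and of minimizing. For $r=1$, a direct scan takes $\tilde O(T)$ operations.

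Let $r=2$. On a cell, (3) has the form

$$\hat V((i,j])=x_i+y_j+c\,\lambda_{j-i},$$

and so does the difference of two runs. The cell is the part of an $m_0\times m_0$ square on which $j\le T$ and $\max(\nu,n_0)\le j-i<2\nu$.

Recursively quarter the squares that are crossed by one of these three boundary lines. Only $O(m_0/m')$ squares of side $m'$ are crossed. So the cell is a disjoint union of full squares whose sides sum to $\tilde O(m_0)$.

On a full square, the mixed second difference of the array is $c(2\lambda_n-\lambda_{n+1}-\lambda_{n-1})$, with $n=j-i$. It has constant sign because $(\lambda_n)$ is concave. The array is therefore Monge, possibly after reversing the order of $i$. All column minima of an $m'\times m'$ Monge array can be found in $O(m')$ operations (Aggarwal et al., 1987). Applying this to the difference of two runs and to its negative gives their uniform distance on the cell in $\tilde O(m_0)$ operations.

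For the minimization, use the recursion

$$\Gamma(0)=0,\qquad\Gamma(j)=\min_{i\le j-n_0}\big\{\Gamma(i)+\hat V((i,j])+\beta\big\}.$$

Process each square when $j$ reaches its first column. All its row indices are then smaller than $j$, so their values $\Gamma(i)$ are final. Adding these values to $x_i$, and deleting rows with infinite values, preserves the Monge property. For part 1, run $k+1$ layers of the same recursion.

The total work is $\tilde O(\sum_\nu\mathsf n_{m_0}m_0)$, which was bounded in Section 4.3. ∎

### 4.5. Proof of Theorem 6

We encode a binary matrix in the losses. One query will reveal at most one entry, and every $\eta$-optimal segmentation will identify the column with the fewest ones. Constants in this section may depend on $k$.

**Step 1: the time axis.** Put $\sigma=T-(k+1)n_0$. For large $T$ we have $n_0/2\le\sigma\le2n_0/3$. In every segmentation with $k$ change-points, the $j$-th change-point $\tau_j$ lies in $[jn_0,jn_0+\sigma]$.

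Call $(jn_0,jn_0+\sigma]$, for $1\le j\le r$, the *windows*. The *core* is $(0,n_0]$ if $r=1$, and $(n_0+\sigma,2n_0]$ if $r=2$. Its size $n$ lies in $[n_0/3,n_0]$. The $r$-th segment always consists of the core and parts of the windows.

Let $m\ge1$ be an integer and let $\rho>0$; both are chosen later. Put $M_0=\lfloor\sigma/(2m)\rfloor$, $M=M_0^r$ and $q=rM_0$. Let $e_1,\dots,e_{M_0}$ be the standard basis of $\mathbb R^{M_0}$. Define $M$ unit vectors $v_c\in\mathbb R^q$ by

$$v_b=e_b\quad(r=1),\qquad v_{(b,b')}=(e_b,e_{b'})/\sqrt2\quad(r=2).$$

Distinct vectors have inner product at most $1/2$.

For $0\le j\le\sigma$, let $u(j)$ be the piecewise linear path with $u((b-1)m)=e_b$ for $1\le b\le M_0$, constant after its last vertex. Each $u(j)$ is a probability vector. Define $C_t\in\mathbb R^q$ as follows.

- $C_0=0$, and $C_t=0$ for $t\ge(r+1)n_0$.
- If $r=1$, then $C_{n_0+j}=n\rho\,u(j)$.
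- If $r=2$, then $C_{n_0+j}=-n\rho\,(u(j),0)/\sqrt2$ and $C_{2n_0+\sigma-j}=n\rho\,(0,u(j))/\sqrt2$. Also $C_t=0$ at a middle index of the core.
- Elsewhere, interpolate linearly.

Put $y_t=C_t-C_{t-1}$. When $m\le\sigma$, we have $\|y_t\|\le C_*n\rho/m$ for an absolute constant $C_*$.

**Step 2: the losses.** Let $z=(z_{tc})$ be a binary matrix with a row for each core index and a column for each $c$. Let $Z_c$ be its column sums. For $t$ in the core, define the convex set

$$
K_t=\big\{\theta:\ \|\theta\|\le\rho,\ \ \langle\theta,v_c\rangle\le0.9\rho\ \text{ whenever }z_{tc}=1\big\}.
$$

Let $N\le n$ be a positive integer and put $w=n/N$. Take $\Theta=\{\theta\ge0:\|\theta\|\le\rho\}$ and

$$
f_t(\theta)=-\langle y_t,\theta\rangle+\tfrac12\|\theta\|^2\,\mathbf 1\{t\notin\text{windows}\}+\tfrac w2\operatorname{dist}(\theta,K_t)^2\,\mathbf 1\{t\in\text{core}\}.
$$

These functions are convex, with $(1+w)$-Lipschitz gradients.

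Let $|I|\ge n_0$. If $I$ meets at most one window, it has at least $|I|/3$ indices outside the windows. If it meets two, it contains the core, and has at least $\max(n_0/3,\,|I|-4n_0/3)\ge|I|/5$ such indices. So we may take $\mu=1/5$.

On $\Theta$ we have $\|\nabla f_t\|\le\|y_t\|+(1+w)\rho$. Choose $m=\lceil8C_*n\rho/\sqrt d\,\rceil$, and suppose that

$$
5(1+w)\le\kappa,\qquad(1+w)\rho\le\sqrt d/8,\qquad\rho\le1,\qquad M_0\ge4. \tag{10}
$$

Then the gradients on $\Theta$ have norm at most $\sqrt d/4$, and Lemma 1 gives H2. Assumption H1 holds with $L=\kappa/5$, $\theta^\circ=0$ and $D=Td$. Thus every matrix $z$ gives an admissible instance. Moreover,

$$
M_0\ge c\min\big(T,\sqrt d/\rho\big). \tag{11}
$$

**Step 3: a query reveals at most one entry.** The closed caps $\{\|x\|\le\rho,\ \langle x,v_c\rangle\ge0.9\rho\}$ are disjoint, because $\|v_c+v_{c'}\|\le\sqrt3<1.8$ for $c\ne c'$.

The answer to a query $(t,\theta)$ depends on $z$ only through the projection of $\theta$ onto $K_t$. Let $x$ be the projection of $\theta$ onto the ball of radius $\rho$. If $\langle x,v_c\rangle\le0.9\rho$ for all $c$, the projection onto $K_t$ is $x$.

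Otherwise this inequality fails for a unique $c$, which is determined by $\theta$. If $z_{tc}=0$, the projection is again $x$. If $z_{tc}=1$, project $\theta$ onto the intersection of the ball with the single half-space $\langle\cdot,v_c\rangle\le0.9\rho$. The result lies on the bounding hyperplane, hence in the closed cap $c$, and hence in no other cap. It therefore belongs to $K_t$ and is the required projection.

In every case the answer depends on at most one entry of $z$, whose position is determined by the query.

**Step 4: the criterion.** Consider a segmentation with $k$ change-points. On every segment other than the $r$-th, the sum of the $y_t$ has nonpositive coordinates. Since $\theta\ge0$ on $\Theta$, these segments have $V=0$.

On the $r$-th segment, the sum of the $y_t$ is $n\rho\sum_c\pi_cv_c$. Here $\pi$ is the probability vector $u(\tau_1-n_0)$ if $r=1$, and $u(\tau_1-n_0)\otimes u(2n_0+\sigma-\tau_2)$ if $r=2$. Hence $\mathcal G=\Phi(n\rho\sum_c\pi_cv_c)$, where

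$$
\Phi(y)=\min_{\theta\in\Theta}\Big\{\frac n2\|\theta\|^2-\langle y,\theta\rangle+\frac w2\sum_{t\in\text{core}}\operatorname{dist}(\theta,K_t)^2\Big\}
$$

is concave in $y$. Since $(M_0-1)m\le\sigma/2$, every point mass $\pi$ is attained by some segmentation. For $j\ge3$ one can take $\tau_j=jn_0+\sigma$.

Let $\theta=xv_c$ with $0.9\rho\le x\le\rho$. The gradient of $\frac12\operatorname{dist}(\cdot,K_t)^2$ at $\theta$ is $z_{tc}(x-0.9\rho)v_c$. So for $y=n\rho v_c$, the convex function in braces is stationary at the point $xv_c\in\Theta$ with $n(x-\rho)+wZ_c(x-0.9\rho)=0$. Evaluating there gives

$$
\Phi_c:=\Phi(n\rho v_c)=-\frac{n\rho^2}2+\frac{n\rho^2}{200}\cdot\frac{Z_c}{N+Z_c}.
$$

Let $0<g\le N$. Suppose that one column $c_\star$ has $Z_{c_\star}\le N-g$, and that all others have $Z_c=N$. Choose

$$
\rho^2=2400\,\eta N/(ng).
$$

Then $\Phi_c-\Phi_{c_\star}\ge n\rho^2g/(800N)=3\eta$ for $c\ne c_\star$. By concavity,

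$$\mathcal G\ge\Phi_{c_\star}+3\eta(1-\pi_{c_\star}).$$

Every $\eta$-optimal segmentation therefore has $\pi_{c_\star}\ge2/3$. Given the output of an algorithm, let $\hat c$ maximize $\pi_c$. Success implies $\hat c=c_\star$.

**Step 5: deterministic algorithms.** Take $N=n$ and $g=n/2$. Then $w=1$ and $\rho^2\asymp\eta/T$. Conditions (10) hold for large $T$, and (11) gives $M_0\ge c\Psi_{\rm det}$.

Run the algorithm on the all-ones matrix. If it makes fewer than $(M-1)n/2$ queries, then some column $c_\star\ne\hat c$ has fewer than $n/2$ entries read. Set the unread entries of that column to zero. The algorithm receives the same answers, and now fails. So it needs at least $(M-1)n/2\ge cT\Psi_{\rm det}^{\,r}$ queries.

**Step 6: randomized algorithms.** Put $\kappa'=\max(256,c_1\kappa)$. Take the constant $c_1\le1$ small and $T$ large, so that $\kappa'\le n$. Set

$$g=4\big\lceil\sqrt{n/\kappa'}\big\rceil,\qquad N=g^2.$$

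Then $g\le N/4$, $N\le n/4$, $w\le\kappa'/16$, and $\rho^2\asymp\eta/\sqrt{\kappa'T}$.

The quantity $(1+w)^2\rho^2$ is at most a constant times $\kappa'^{3/2}\eta/\sqrt T$, and by assumption $\kappa^{3/2}\eta/\sqrt T\le d$. So (10) holds for small $c_1$ and large $T$. By (11), $M_0\ge c\Psi$.

We finish with a change of measure of the kind used in best-arm identification (Mannor and Tsitsiklis, 2004). Under $\mathbb P_0$, the columns of $z$ are independent, and each is uniform among the vectors with $N$ ones. Under $\mathbb P_c$, column $c$ has $N-g$ ones instead. We bound the success probability averaged over $c$. For this we may fix the algorithm's random seed, and assume that it reads no entry twice. Suppose that it reads at most $Q$ entries, and let $q_c$ be the expected number read in column $c$ under $\mathbb P_0$.

Fix $c$. Stop the algorithm as soon as it has read $n/2$ entries of column $c$, or has found $N/2$ ones there. Before this happens, suppose that it has read $i<n/2$ entries of the column and found $j<N/2$ ones. The next entry of the column equals one with probability

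$$p_0=\frac{N-j}{n-i}\ \text{ under }\mathbb P_0,\qquad p_c=\frac{N-g-j}{n-i}\ \text{ under }\mathbb P_c.$$

Both are at most $2N/n\le1/2$, and $N-g-j\ge N/4$. The Kullback–Leibler divergence of this step is therefore at most

$$
\frac{(p_0-p_c)^2}{p_c(1-p_c)}\le\frac{2g^2}{(n-i)(N-g-j)}\le\frac{16}n .
$$

Other columns contribute nothing. By the chain rule, the divergence between the stopped transcripts is at most $16q_c/n$.

Let $\mathcal E_c$ be the event that the algorithm is stopped or returns $\hat c=c$. Under $\mathbb P_0$, the expected number of ones found in column $c$ up to the stop is at most $2Nq_c/n$. Markov's inequality, applied to the two stopping conditions, gives

$$\mathbb P_0(\mathcal E_c)\le\mathbb P_0(\hat c=c)+6q_c/n.$$

By Pinsker's inequality,

$$
\mathbb P_c(\hat c=c)\le\mathbb P_c(\mathcal E_c)\le\mathbb P_0(\hat c=c)+6q_c/n+\sqrt{8q_c/n}.
$$

Average over $c$, and put $x=Q/(Mn)$. The average success probability is at most $1/M+6x+\sqrt{8x}$. For $M\ge4$ and $x\le1/100$, this is below $2/3$. Hence $Q>Mn/100\ge cT\Psi^r$.

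**Step 7: the penalized problem.** Let $k=2$. Since $4n_0>T$, no segmentation has more than two change-points. With none, $\mathcal G=0$.

With one change-point $\tau$, the vector $C_\tau$ is either nonnegative or nonpositive, and $\|C_\tau\|^2\le n^2\rho^2/2$. One of the two segments then has $V=0$. The other contains at least $n_0\ge2n$ indices outside the windows, so

$$\mathcal G\ge-\|C_\tau\|^2/(2n_0)\ge-n\rho^2/8.$$

This exceeds $\Phi_{c_\star}$ by more than $n\rho^2/3\ge800\eta$.

A solution of (4) with $\beta=0$ and accuracy $\eta/6$ is within $\eta$ of the minimum over all segmentations. It must therefore be an $\eta$-optimal segmentation with two change-points. Steps 1–6 remain valid for $\eta\le6$ after a change of constants, so the bounds carry over. ∎

### 4.6. Proofs of Corollaries 8 and 9

*Corollary 8.* The function $x\mapsto\log(1+e^{-2x})$ has first derivative bounded by $2$ in absolute value, and second derivative $\operatorname{sech}^2x$. Let $U$ be the symmetric matrix with zero diagonal and upper triangle $u$. The second derivative of $f_t$ in direction $u$ is at most $\|UX^{(t)}\|^2\le2p\|u\|^2$. On $\Theta$ it is at least $\operatorname{sech}^2(R)\,\|UX^{(t)}\|^2$.

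So H1 holds with $L=2p$, $\mu=2\sigma_0\operatorname{sech}^2(R)$, $\theta^\circ=0$ and $D=Tp$. Each partial derivative of $f_t$ is bounded by $4$, so part 2 of Lemma 1 applies with $G=4+\lambda\max(1,R)$ and $\lambda_*=\alpha\lambda$. Thus $\kappa=O(p)$ and $d=O(s)$, and we substitute these in (1). ∎

*Corollary 9.* Let $J\subseteq I$ belong to $\mathcal J_1$, and put $m=|I\setminus J|$. At $\hat\theta_J$, the function $F_I-F_J$ has a subgradient of sup-norm at most $Gm$. The matrix $\hat\theta_I-\hat\theta_J$ has at most $2s$ nonzero entries. Inequality (6) uses only convexity, and it gives

$$\Delta_J(\hat\theta_I)\le Gm\sqrt{2s}\,\|\hat\theta_I-\hat\theta_J\|.$$

On the line segment between the two fits, $F_J$ is $|J|/(2B^2)$-strongly convex. Hence $\|\hat\theta_I-\hat\theta_J\|^2\le4B^2\Delta_J(\hat\theta_I)/|J|$, and therefore $\Delta_J(\hat\theta_I)\le dm^2/|J|$.

Use the grid of Section 2 with $\zeta=\eta/2$ and exact fits. Then $0\le\hat V(J)-V(J)\le\eta/2$ on $\mathcal J_1$, so a minimizer of the approximate criterion is $\eta$-optimal. By (7), the number of fits is

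$$O\Big(\sum_\nu\sqrt{\nu d/\eta}\Big)=O\big(\sqrt{Td/\eta}\big).$$

The cumulative sums, and the $O(T)$ quadratic forms needed in (3), cost $O(Tp^2)$ operations. ∎

## References

Aggarwal, A., Klawe, M., Moran, S., Shor, P. and Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica* 2.

Atchadé, Y. and Bybee, L. (2017). A scalable algorithm for Gaussian graphical models with change-points. arXiv:1707.04306.

Beck, A. (2017). *First-Order Methods in Optimization*. SIAM.

Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

Giesen, J., Müller, J., Laue, S. and Swiercy, S. (2012). Approximating concavely parameterized optimization problems. *NeurIPS*.

Heinrich, S. (2001). Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*. Springer.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

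Kaul, A., Jandhyala, V. and Fotopoulos, S. (2019). An efficient two step algorithm for high dimensional change point regression models without grid search. arXiv:1805.03719.

Killick, R., Fearnhead, P. and Eckley, I. (2012). Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc.* 107.

Kovács, S., Li, H., Haubner, L., Munk, A. and Bühlmann, P. (2024). Optimistic search: change point estimation for large-scale data via adaptive logarithmic queries. arXiv:2010.10194.

Leonardi, F. and Bühlmann, P. (2016). Computationally efficient change point detection for high-dimensional regression. arXiv:1601.03704.

Li, W., Wang, D. and Rinaldo, A. (2023). Divide and conquer dynamic programming: an almost linear time change point detection methodology in high dimensions. *ICML*.

Mannor, S. and Tsitsiklis, J. (2004). The sample complexity of exploration in the multi-armed bandit problem. *J. Mach. Learn. Res.* 5.

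Mavrothalassitis, I., Skoulakis, S., Dadi, L. and Cevher, V. (2024). Efficient continual finite-sum minimization. *ICLR*; arXiv:2406.04731.

Nguyen, L., Liu, J., Scheinberg, K. and Takáč, M. (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*.

Qian, C., Wang, G. and Zou, C. (2025). Reliever: relieving the burden of costly model fits for changepoint detection. arXiv:2307.01150.

Roy, S., Atchadé, Y. and Michailidis, G. (2017). Change point estimation in high dimensional Markov random-field models. *J. R. Stat. Soc. B* 79.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.

Xiao, L. and Zhang, T. (2014). A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.* 24.
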